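# Exact optimality of correlated quantization under secure aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the correlated quantization protocol of Suresh, Sun, Ro and Yu can be improved when the server learns only the sum of the messages in a finite abelian group. The group, quantizers and decoder are arbitrary, and bias is allowed. In one dimension we find the minimax error for every number of levels and every positive mean deviation, up to a factor $1+o(1)$ as the number of clients grows. Correlated quantization attains it. In every dimension we find the best coefficient of the mean deviation in the error guarantee. Coordinatewise correlated quantization after a random rotation attains it, so no vector quantizer improves this coefficient. Both results follow from a structure theorem that reduces every efficient protocol to unbiased rounding onto a lattice. We also obtain the minimax rate on the Euclidean ball, up to absolute constants, for all parameters.

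## 1 Introduction

In federated learning, a server trains a model by repeatedly averaging updates computed on many devices. Upload bandwidth is scarce, so the updates are quantized. They are often also protected by secure aggregation (Bonawitz et al., 2017), which reveals only the sum of the messages in a finite abelian group. Each message is masked by a random group element, so its length is the logarithm of the size of the group.

Suresh et al. (2022) showed that correlating the clients' rounding decisions makes the error shrink when the inputs are close together. Their server only adds the quantized values, so their protocol can run under secure aggregation. Their lower bounds are one-dimensional, hold up to constants, and assume interval quantizers when the number of levels is large. They left general quantizers and high dimensions open.

We ask whether any protocol can make better use of a group of the same size. For the leading term of the error, the answer is no, even in the constant. We first fix the model.

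**Distributed mean estimation.** Client $i\in[n]$ holds $x_i\in\mathcal X\subset\mathbb R^d$. The domain $\mathcal X$ is either $[0,1]^d$ or the Euclidean ball $\mathbb B(R)$ of radius $R$. The mean and the mean deviation of the dataset $x^n$ are
$$\bar x=\frac1n\sum_i x_i,\qquad \sigma_{\rm md}=\frac1n\sum_i\|x_i-\bar x\|.$$
For a protocol with output $\hat x$, let
$$\mathcal E(\sigma)=\sup_{x^n:\ \sigma_{\rm md}\le\sigma}\mathbb E\|\hat x-\bar x\|^2 .$$
Norms are Euclidean unless marked, logarithms are natural, and $v_d$ is the volume of $\mathbb B(1)$.

**Summable protocols.** All randomness, public or private, is collected in a seed $s$ that is independent of the inputs.

**Definition 1.** A *summable protocol of size $N$* specifies, for each seed, an abelian group $G$ with $|G|\le N$, quantizers $Q_i:\mathcal X\to G$ and a decoder $g:G\to\mathbb R^d$. Its output is $\hat x=g\big(\sum_iQ_i(x_i)\big)$.

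Beyond measurability, nothing is assumed about these maps.

Consider a sequence of protocols on $[0,1]^d$, indexed by $n$ in an infinite set. We say it has *resolution $\delta$* if its size is at most $(1+o(1))(n/\delta)^d$. This is the size needed to add $n$ points of a grid with step $\delta$. For such a sequence we write
$$V(\sigma)=\limsup_{n\to\infty}\,n\,\mathcal E(\sigma).$$

## 2 Related Works

Suresh et al. (2017) analyzed independent stochastic quantization and random rotation. Davies et al. (2021) and Mayekar et al. (2021) obtained errors that depend on the spread of the data, given a bound on that spread or side information. Correlated quantization needs neither. Panferov et al. (2024) sharpened its analysis for identical inputs. Vardhan and Mazumdar (2025) obtained errors exponentially small in $n$ on identical inputs. Their server distinguishes exponentially many outcomes, which a small group does not permit.

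The closest lower bound in our model is due to Chen et al. (2022). Since the server sees one of $N$ values, the error on $\mathbb B(R)$ is at least $R^2N^{-2/d}$. This argument gives the last term of (1) below, but no dependence on $\sigma_{\rm md}$. Azimi-Abarghouyi (2026) bounds the modulus needed to recover sums of digits exactly in a class of layered schemes.

In streaming models, the cost of accumulating a sum is studied by Braverman et al. (2020) and Wu et al. (2026). Like theirs, our entropy bound adds contributions from many scales. Ganguly (2007) and Li et al. (2014) reduce general streaming algorithms to linear sketches. Our structure theorem is similar in spirit, but it preserves the leading constant of the error.

Nested lattices are a standard tool for computing sums (Krithivasan and Pradhan, 2009). In related geometric problems the cube is suboptimal. Good lattices have smaller quantization noise than $\mathbb Z^d$ (Zamir and Feder, 1996). Spherical cubes separate nearby points far less often than coordinatewise rounding does (Kindler et al., 2008). Our problem charges the *squared distance* between the roundings of nearby points, and for this cost the cube turns out to be optimal.

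## 3 Our Contributions

For one-bit quantization on $[0,1]$, Suresh et al. (2022) proved the upper bound $3\sigma_{\rm md}/n+12/n^2$. Their lower bound is $\sigma/(64n)$, on a dataset with mean deviation $O(\sigma)$. Define
$$\Psi(m)=\begin{cases}m-\frac43m^{3/2},&0\le m\le\frac14,\\[2pt] \frac1{12},&m\ge\frac14.\end{cases}$$
We show that the minimax error of summable protocols of size $(k-1)n+1$ is
$$(1+o(1))\,\frac{\Psi\big((k-1)\sigma\big)}{(k-1)^2\,n}.$$
The lower bound allows the protocol to know $\sigma$. Correlated quantization attains it without knowing $\sigma$.

**Extension to higher dimensions.** Let $\kappa_d=\mathbb E\|v\|_1$ for $v$ uniform on the unit sphere, so that $\kappa_d\sim\sqrt{2d/\pi}$. At resolution $\delta$, we show that the guarantee $A\sigma_{\rm md}/n+o(1/n)$ is achievable on $[0,1]^d$ if and only if $A\ge\kappa_d\delta$.

On $\mathbb B(R)$, with size $(nk)^d$, we show that the minimax error is within absolute constants of
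$$\Phi(\sigma)=\min\left(\frac{\sigma R}{nk},\frac{R^2}{nk^2}\right)+\frac{R^2}{n^2k^2}.\tag{1}$$
This is the high-dimensional bound of Suresh et al. (2022) without logarithmic factors. Thus all three of its terms are necessary for summable protocols.

**Structure of efficient protocols.** Our main tool is Theorem 4. From any sequence of resolution $\delta$ with error $O(1/n)$, it extracts an unbiased rounding onto lattices of covolume at least $\delta^d$. The variance of this one rounding bounds the protocol's error from below at every mean deviation.

**Scope.** Our lower bounds concern the size of the group. They do not settle the case of a server that reads each short message separately. The exact constants are for $n\to\infty$ with the other parameters fixed.

## 4 A Toy Example

This section is motivation only. Suppose each client holds $x$ or $y$ according to a fair coin, where $w=y-x\in(0,1]$. Suppose the server averages real numbers $f_i(x_i)$, each unbiased for $x_i$. Writing $b_i=f_i(y)-f_i(x)$, the error is at least
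$$\frac1{4n^2}\sum_i\mathbb E(b_i-w)^2 .$$

If many clients have steps of size $b$, the sum moves in steps of size $b$. On other datasets it must range over $[0,n]$, so we expect to need $n/b$ states. With only $n$ states, nearly every step should be $0$ or at least $1$ in absolute value. Then
$$\mathbb E b_i^2\ge\mathbb E|b_i|\ge w,$$
and the error is at least $w(1-w)/(4n)$. One-bit correlated quantization has $b_i\in\{0,1\}$, so both inequalities are equalities for it.

This argument assumes real addition and unbiasedness. It also assumes that small steps near one dataset must be paid for across the whole range. Section 7 derives all three properties from the size of the group and the error bound.

## 5 The Minimax Error in One Dimension

We recall the protocol. Let $\pi$ be a random permutation of $\{0,\dots,n-1\}$. Put $U_i=\pi_i/n+\gamma_i$, with independent $\gamma_i$ uniform on $[0,1/n)$. Writing $\{y\}$ for the fractional part, let
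$$\operatorname{rd}(y,u)=\lfloor y\rfloor+1_{u<\{y\}}.$$
In *correlated quantization with step $\delta$*, client $i$ sends $\operatorname{rd}(x_i/\delta,U_i)$, and the server multiplies the sum by $\delta/n$.

For $\delta=1$ this is the one-bit algorithm of Suresh et al. (2022). For more levels they shift the grid at random, which our analysis does not need.

**Theorem 1.** *Let $\mathcal X=[0,1]$. Fix an integer $k\ge2$ and put $\delta=1/(k-1)$.*

*(a) Correlated quantization with step $\delta$ is summable with size $(k-1)n+1$, and for all $n$ and $\sigma$,*
$$\mathcal E(\sigma)\le\frac{\delta^2}{n}\Psi(\sigma/\delta)+\frac{\delta^2}{2n^2}.$$

*(b) For every $\sigma>0$, every sequence of summable protocols of resolution $\delta$ satisfies*
$$\liminf_{n\to\infty} n\,\mathcal E(\sigma)\ge\delta^2\,\Psi(\sigma/\delta).$$

The proof is in Appendix A. For $\sigma<\delta/4$, the hardest datasets put some clients at the mean and spread the rest uniformly within distance $\sqrt{\sigma\delta}$ of it.

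## 6 Extensions to High Dimensions

### 6.1 Random rotation

Apply a shared, uniformly random orthogonal matrix, and then use correlated quantization in each coordinate. The sum is computed in a quotient of the rotated grid.

**Theorem 2.** *Let $\mathcal X=[0,1]^d$, with $d\ge1$ and $\delta>0$ fixed.*

*(a) Rotated correlated quantization can be implemented with resolution $\delta$ so that, uniformly in $\sigma$,*
$$\mathcal E(\sigma)\le\frac{\kappa_d\,\delta\,\sigma}{n}+O_{d,\delta}(n^{-2}).$$

*(b) If a sequence of summable protocols of resolution $\delta$ has $V(\sigma)\le A\sigma$ for all $\sigma>0$, then $A\ge\kappa_d\delta$.*

The proof is in Appendix B. Its key step is a determinant inequality for the jumps of a lattice-valued function.

### 6.2 The Euclidean ball

The next result gives up the exact constant but holds for all parameters.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mathcal X=\mathbb B(R)$, let $n,d,N\ge1$, and put $k=N^{1/d}/n$. Every summable protocol of size $N$ has $\mathcal E(\sigma)\ge\Phi(\sigma)/C$ for all $\sigma\in[0,R]$. Some summable protocol of size $N$ has $\mathcal E(\sigma)\le C\,\Phi(\sigma)$ for all $\sigma\in[0,R]$.*

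The proof is in Appendix C. We make no claim about the running time of this decoder.

## 7 Lower Bound

Let $\mathcal A$ be the set of rational points of $[0,1]^d$, and let $o$ be the center of the cube. For a law $\mu$, write $\operatorname{md}(\mu)=\mathbb E_\mu\|X-\mathbb EX\|$. For a random vector $Y$, write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

**Definition 2.** A random map $f:\mathcal A\to\mathbb R^d$ is a *$\delta$-lattice rounding* if there is a random variable $\Theta$ such that, conditionally on almost every value of $\Theta$:

- $f$ takes values in a fixed full-rank lattice $\Lambda_\Theta$ of covolume at least $\delta^d$;
- $\mathbb E[f(a)\mid\Theta]=a-o$ for all $a\in\mathcal A$.

**Theorem 4.** *Consider a sequence of summable protocols on $[0,1]^d$ of resolution $\delta$, with $V(\sigma_0)<\infty$ for some $\sigma_0>0$. There is a $\delta$-lattice rounding $f$ such that*
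$$\mathbb E_f\operatorname{Var}_{X\sim\mu}\big(f(X)-X\big)\le V(\sigma)$$
*for every $\sigma>0$ and every finitely supported law $\mu$ on $\mathcal A$ with $\operatorname{md}(\mu)<\sigma$.*

The proof, in Appendix D, has three steps.

1. If a fixed number of clients can produce many different group elements, then all $n$ clients can produce proportionally many, with an arbitrarily small relative loss.
2. After averaging over the other clients, the decoder acts almost additively on any fixed number of them. In the limit this gives unbiased maps into $\mathbb R^d$, one for each law $\mu$.
3. If these maps had small nonzero determinants, or differed for two laws, their sums would take more values than step 1 permits.

## 8 Conclusion

When the server sees only a sum, correlated quantization has the asymptotically smallest error in one dimension. After a random rotation, it has the smallest coefficient of the mean deviation in every dimension. Two questions remain open: the exact minimax error at a fixed $\sigma$ for $d\ge2$, and the exact constant on the ball.

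## References

- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
- S. M. Azimi-Abarghouyi. Progressive-resolution secure aggregation for federated learning. arXiv:2610.00695, 2026.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
- M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.
- W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. arXiv:2203.03761, 2022.
- P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.
- S. Ganguly. An algebraic approach to complexity of data stream computations. arXiv:cs/0701004, 2007.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
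- G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
- D. Krithivasan, S. S. Pradhan. Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. *IEEE Trans. Inf. Theory*, 2009.
- Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.
- P. Mayekar, A. T. Suresh, H. Tyagi. Wyner-Ziv estimators: efficient distributed mean estimation with side-information. AISTATS, 2021.
- M. McKay, R. Beckman, W. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 1979.
- A. Panferov, Y. Demidovich, A. Rammal, P. Richtárik. Correlated quantization for faster nonconvex distributed optimization. arXiv:2401.05518, 2024.
- A. T. Suresh, Z. Sun, J. H. Ro, F. Yu. Correlated quantization for distributed mean estimation and optimization. ICML, 2022.
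- A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.
- H. Vardhan, A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. TMLR, 2025; arXiv:2601.18950.
- Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
- R. Zamir, M. Feder. On lattice quantization noise. *IEEE Trans. Inf. Theory*, 1996.

## A Proof of Theorem 1

Let $\psi(y)=\{y\}(1-\{y\})$, which equals $|y|-y^2$ for $|y|\le1$. For $a\in[0,\frac12]$, let $Y$ have density $1$ on $[-a,a]$ and an atom of mass $1-2a$ at zero. Then $\mathbb E|Y|=a^2$ and $\mathbb EY^2=\frac23a^3$.

We have $\int_{-a}^a|y-u|\,du\le y^2+a^2$, with equality for $|y|\le a$. Hence for $|y|\le\frac12$,
$$\mathbb E\psi(y-Y)=\mathbb E|y-Y|-y^2-\tfrac23a^3\le(1-2a)|y|+a^2-\tfrac23a^3 .\tag{2}$$
By periodicity, the resulting bound on $\mathbb E\psi(y-Y)$ holds for all real $y$. It is an equality on $[-a,a]$, so an independent copy $Y'$ satisfies
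$$\tfrac12\mathbb E\psi(Y-Y')=a^2-\tfrac43a^3=\Psi(a^2).\tag{3}$$

**Lemma 1.** *For any reals $y_1,\dots,y_n$ with mean deviation $m$,*
$$\mathbb E\Big(\sum_i\operatorname{rd}(y_i,U_i)-\sum_iy_i\Big)^2\le n\Psi(m)+\tfrac12 .$$

*Proof.* The case $n=1$ is immediate. Let $\xi_y(u)=\operatorname{rd}(y,u)-y$, viewed in $L^2[0,1]$. It has mean zero, and $\|\xi_y-\xi_{y'}\|^2=\psi(y-y')$.

Let $P$ average a function over each interval $[j/n,(j+1)/n)$. As usual for Latin hypercube sampling (McKay et al., 1979), for $i\ne j$,
$$\mathbb E\,\xi_y(U_i)\xi_{y'}(U_j)=-\frac{\langle P\xi_y,P\xi_{y'}\rangle}{n-1}.$$
With $\bar\xi=\frac1n\sum_i\xi_{y_i}$, the second moment in the lemma therefore equals
$$\sum_i\|\xi_{y_i}-P\xi_{y_i}\|^2+\frac n{n-1}\sum_i\|P(\xi_{y_i}-\bar\xi)\|^2 .$$
The first sum is at most $\frac14$, because each $\xi_{y_i}$ has at most one jump, of size one.

In the second sum, dropping $P$ and then replacing $\bar\xi$ by any other function can only increase the value. Use $\zeta=\mathbb E\,\xi_{\bar y+Y}$ with $a=\min(\sqrt m,\frac12)$. By (2) and (3),
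$$\|\xi_y-\zeta\|^2=\mathbb E\psi(y-\bar y-Y)-\tfrac12\mathbb E\psi(Y-Y')\le(1-2a)|y-\bar y|+\tfrac23a^3 .$$
The right side averages to $\Psi(m)$ over the $y_i$. Finally, $\frac14+\frac{n^2}{n-1}\Psi(m)\le n\Psi(m)+\frac12$. ∎

**Upper bound.** The messages lie in $\{0,\dots,k-1\}$, so their sum can be computed modulo $(k-1)n+1$. Apply Lemma 1 to $y_i=x_i/\delta$, and note that $\Psi$ is nondecreasing.

**Lower bound.** Assume the liminf is finite, and pass to a subsequence attaining it. Let $f$ be given by Theorem 4.

The difference $b=f(x)-f(y)$ has mean $x-y$. It is either zero or at least $\delta$ in absolute value, so $\mathbb Eb^2\ge\delta|x-y|$. For independent $X,X'\sim\mu$, with $\mu$ as in Theorem 4, this gives
$$V(\sigma)\ge\tfrac12\,\mathbb E\big[\delta|X-X'|-(X-X')^2\big].$$

Take $a=\min(\sqrt{\sigma/\delta},\frac12)$. The variable $\frac12+\delta Y$ lies in $[0,1]$ and has mean deviation $\delta a^2\le\sigma$. By shrinking slightly and discretizing, its law is a weak limit of permitted laws $\mu$. By (3), the right side then tends to $\delta^2\Psi(\sigma/\delta)$. ∎

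## B Proof of Theorem 2

### B.1 Upper bound

Let $O$ be the random orthogonal matrix and $\Lambda=\delta O^\top\mathbb Z^d$. Quantize each coordinate of $Ox_i$ with step $\delta$ and rotate back. Let $Z\in\Lambda$ be the sum of the resulting points. By Lemma 1 and $\Psi(m)\le m$,
$$\mathbb E\|Z-n\bar x\|^2\le\delta\sum_i\mathbb E\|O(x_i-\bar x)\|_1+\frac{d\delta^2}2=n\kappa_d\delta\,\sigma_{\rm md}+\frac{d\delta^2}2 .$$

For each $l\in[d]$, choose a point of $\Lambda$ within $\delta\sqrt d$ of $(n+n^{3/4})e_l$. These points generate a sublattice $\Lambda'$ of index $(1+o(1))(n/\delta)^d$, uniformly in $O$. We take $G=\Lambda/\Lambda'$.

For large $n$, each nonzero vector of $\Lambda'$ has $\ell_\infty$ norm at least $n+n^{3/4}-\delta d^{3/2}>n+2n^{2/3}$. So each coset has at most one point in $[-n^{2/3},n+n^{2/3}]^d$. The server outputs that point divided by $n$, or zero if there is none.

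The output is $Z/n$ whenever $\|Z-n\bar x\|\le n^{2/3}$. In one rotated coordinate, expose $U_1,U_2,\dots$ in order. Two possible values of $U_i$ can be coupled so that at most one later threshold differs. The martingale increments are therefore at most $2\delta$. By Azuma's inequality, the failure probability is at most $2d\exp(-n^{1/3}/(8d\delta^2))$. The output is bounded, so failures add $O(n^{-2})$ to the error. ∎

### B.2 Lower bound

**Lemma 2.** *Let $\Lambda$ be a lattice of covolume at least $\delta^d$. Let $m$ be a finite measure on pairs $(z,w)$ with $z\in\Lambda$ and $\|w\|=1$, and suppose $\int\|z\|^2dm<\infty$. Then*
$$\int\|z\|^2\,dm\ \ge\ d\,\delta\,\Big|\det\int zw^\top dm\Big|^{1/d}.$$

*Proof.* Hadamard's inequality gives $|\det(w_1,\dots,w_d)|\le1$. The number $|\det(z_1,\dots,z_d)|$ is zero or at least $\delta^d$, so it is at most $\delta^{-d}\det(z_1,\dots,z_d)^2$. Using the Cauchy–Binet formula twice,
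$$\begin{aligned}\Big|\det\int zw^\top dm\Big|&=\frac1{d!}\Big|\int\det(z_1,\dots,z_d)\det(w_1,\dots,w_d)\,dm^{\otimes d}\Big|\\&\le\frac{\delta^{-d}}{d!}\int\det(z_1,\dots,z_d)^2\,dm^{\otimes d}=\delta^{-d}\det\int zz^\top dm .\end{aligned}$$
By the AM–GM inequality, the last determinant is at most $(\frac1d\int\|z\|^2dm)^d$. ∎

We use two standard facts about functions of bounded variation (Ambrosio et al., 2000, Sections 3.7, 3.9 and 3.11). Let $\Omega$ be an open cube, and let $f\in BV(\Omega;\mathbb R^d)$ take values in a lattice $\Lambda$.

- The derivative is $Df=zw^\top\,\mathcal H^{d-1}|_J$. Here $J$ is the countably rectifiable jump set, $w$ is its unit normal, and $z\in\Lambda\setminus\{0\}$ is the jump.
- For each unit vector $v$ and almost every line parallel to $v$, the function $f$ agrees almost everywhere on the line with a step function. That step function jumps exactly at the points of $J$, by $\pm z$.

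Fatou's lemma over these lines and the area formula give, for continuous $\phi\ge0$ with compact support in $\Omega$,
$$\liminf_{j\to\infty}\ j\int\phi(x)\|f(x+v/j)-f(x)\|^2dx\ \ge\int_J\phi\,\|z\|^2|\langle w,v\rangle|\,d\mathcal H^{d-1}.\tag{4}$$

**Increments.** Take $f$ from Theorem 4. Apply that theorem to the law with mass $1-p$ at $x$ and mass $p/2$ at each of $x\pm h$. Its mean deviation is $p\|h\|$. Dividing by $p$, letting $p\to0$, and using unbiasedness, we get
$$\frac12\sum_\pm\mathbb E\|f(x\pm h)-f(x)\|^2\le A\|h\|+\|h\|^2.\tag{5}$$
A two-point law similarly gives $\mathbb E\|f(x)-f(y)\|^2\le2A\|x-y\|+\|x-y\|^2$ on $\mathcal A$.

Extend $f$ to the cube by taking its limit along the dyadic truncations of $x$, with value zero where the limit fails to exist. By the two-point bound, the limit exists almost surely and in $L^2$ for each $x$, with a uniform $L^2$ rate. The extension is jointly measurable and takes values in $\Lambda_\Theta$. It remains conditionally unbiased and satisfies (5).

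**Jumps.** Let $\Omega=(\frac14,\frac34)^d$. By (5) and Fatou's lemma, almost surely
$$\liminf_j\ j\sum_l\int_\Omega\|f(x+e_l/j)-f(x)\|^2dx<\infty .$$
Nonzero vectors of $\Lambda_\Theta$ are bounded away from zero. So the difference quotients of $f$ are bounded in $L^1(\Omega)$ along a subsequence, and $f\in BV(\Omega;\mathbb R^d)$.

Fix a smooth probability density $\phi$ with compact support in $\Omega$. With $v$ uniform on the unit sphere, define
$$M=-\int f\,\nabla\phi^\top dx,\qquad L=\liminf_j\ j\,\mathbb E_v\int\phi(x)\|f(x+v/j)-f(x)\|^2dx .$$
Unbiasedness gives $\mathbb E[M\mid\Theta]=I$. Inequality (5) and Fatou's lemma give $\mathbb EL\le A$. Since $\mathbb E_v|\langle w,v\rangle|=\kappa_d/d$, the formula for $Df$ and (4) give
$$M=\int_J\phi\,zw^\top d\mathcal H^{d-1},\qquad L\ge\frac{\kappa_d}d\int_J\phi\,\|z\|^2d\mathcal H^{d-1}.$$

Given $\Theta$, take $r$ independent copies of $f$. Apply Lemma 2 to the average of their jump measures, weighted by $\phi$:
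$$\frac1r\sum_{i\le r}L_i\ \ge\ \kappa_d\delta\,\Big|\det\frac1r\sum_{i\le r}M_i\Big|^{1/d}.$$
The law of large numbers yields $\mathbb E[L\mid\Theta]\ge\kappa_d\delta$. Hence $A\ge\kappa_d\delta$. ∎

## C Proof of Theorem 3

### C.1 Three lemmas

For the lower bounds here and in Appendix D, we project the decoder's output onto $\mathcal X$. We also let the seed permute the quantizers uniformly at random. Neither change increases $\mathcal E(\sigma)$, and the law of $(G,g,Q_1,\dots,Q_n)$ becomes invariant under permutations of the $Q_i$.

Write $S_t=S_t(x^t)=\sum_{i\le t}Q_i(x_i)$. For any point $c$,
$$\sigma_{\rm md}\le\frac2n\sum_i\|x_i-c\|.\tag{6}$$
The letter $C$ denotes absolute constants. In this subsection, $V>0$ is a number with $n\mathcal E(\sigma)\le V$.

The first lemma applies the argument of Suresh et al. (2022, Lemma 1) to blocks of clients.

**Lemma 3.** *Let $t\le n$ and $c\in\mathcal X$. Let $X^t$ be a random input, independent of the seed, that always satisfies $\sum_{i\le t}\|X_i-c\|\le t\sigma/2$. Then some function of $(s,S_t)$ estimates $\sum_{i\le t}X_i$ with mean squared error at most $2tV$.*

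*Proof.* Give independent copies of $X^t$ to $q=\lfloor n/t\rfloor$ disjoint blocks, and give $c$ to the remaining clients. By (6), $n\hat x$ estimates the total with mean squared error at most $nV$.

The conditional expectation given $s$ and the $q$ block sums in $G$ does at least as well. The blocks are independent given $s$, so its error is the sum of the $q$ optimal errors for the individual blocks. These are equal by symmetry, and $q\ge n/(2t)$. ∎

**Lemma 4.** *Let $Z$ be uniform on a set of volume $v_d\rho^d$. If $\mathbb E(\|Z-\hat Z\|-r)_+\le\epsilon$, where $r,\epsilon>0$, then*
$$I(Z;\hat Z)\ge d\log(\rho/r)-2d\sqrt{\epsilon/r}.$$

*Proof.* Every density $p$ satisfies $I(Z;\hat Z)\ge\log(v_d\rho^d)+\mathbb E\log p(Z-\hat Z)$. Take $p(y)$ proportional to $e^{-\lambda(\|y\|-r)_+}$. By Minkowski's inequality and $d!\le d^d$, its normalizing constant is
$$v_d\int_0^\infty e^{-u}(r+u/\lambda)^d\,du\le v_d(r+d/\lambda)^d .$$
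Thus $I(Z;\hat Z)\ge d\log(\rho/r)-d^2/(\lambda r)-\lambda\epsilon$. Set $\lambda=d/\sqrt{r\epsilon}$. ∎

Fix $c$ and $0<\rho\le\sigma/2$ with $c+\mathbb B(\rho)\subset\mathcal X$. Call an input $x^t$ *admissible* if
$$\sum_{i\le t}\|x_i-c\|\le t\sigma/2\qquad\text{and}\qquad\Big\|\sum_{i\le t}(x_i-c)\Big\|\le t\rho .$$
Call a random pair $(s,X^t)$ *$M$-tilted* if its law is at most $M$ times the product of the original seed law and some law on admissible inputs. Mean squared error bounds under that product law hold under the tilted law after multiplication by $M$.

**Lemma 5.** *Let $(s,X^t)$ be $M$-tilted. Let $b\ge1$ and $h$ be integers with $2bt\le h\le n$. We can append inputs independent of $(s,X^t)$ so that $(s,X^h)$ is $M$-tilted and*
$$H(S_h\mid s)\ge H(S_t\mid s)+d\log\frac ht-Cd\left(\frac1b+\Big(\frac{b^2MV}{t\rho^2}\Big)^{1/4}\right).$$

*Proof.* Let $L\ge1$ be the largest integer with $tb^L2^{L^2}\le h$. Put $\tau_j=tb^j2^{j^2}$ for $0\le j<L$, and $\tau_L=h$. For $1\le j\le L$,
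$$\frac{\tau_{j-1}}{\tau_j}\le\frac{2^{1-2j}}b,\qquad\frac{\tau_j}{\tau_{j-1}^2}\le\frac{b^2}t\,2^{8-(j-3)^2}.\tag{7}$$
Give clients $\tau_{j-1}+1,\dots,\tau_j$ the common input $c+Z_j$, where the $Z_j$ are independent and uniform on $\mathbb B(\rho)$. This preserves admissibility.

Given $s$ and $Z_j$, the sum $S_{\tau_j}$ is a translate of $S_{\tau_{j-1}}$. Therefore
$$H(S_{\tau_j}\mid s)=H(S_{\tau_{j-1}}\mid s)+I(Z_j;\,s,S_{\tau_j}).\tag{8}$$
By Lemma 3, a function of $(s,S_{\tau_j})$ estimates $\sum_{i\le\tau_j}(X_i-c)$ with mean squared error at most $2M\tau_jV$. That sum lies within $\tau_{j-1}\rho$ of $(\tau_j-\tau_{j-1})Z_j$. Lemma 4 gives
$$I(Z_j;\,s,S_{\tau_j})\ge d\log\frac{\tau_j-\tau_{j-1}}{\tau_{j-1}}-2d\Big(\frac{2MV\tau_j}{\tau_{j-1}^2\rho^2}\Big)^{1/4}.$$
Sum over $j$, using (7) and $\log(1-u)\ge-2u$ for $0\le u\le\frac12$. ∎

### C.2 Lower bound

Let $\mathcal E=\mathcal E(\sigma)$ and $V=n\mathcal E$. First give all clients the same uniform point of $\mathbb B(R)$. Lemma 4, with $r=\epsilon\downarrow\sqrt{\mathcal E}$, yields
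$$\mathcal E\ge e^{-4}R^2/(nk)^2.\tag{9}$$
This suffices when $\sigma=0$ or $n=1$. Otherwise put $\rho=\sigma/2$ and $t=\lceil V/\rho^2\rceil$.

**Case $2t>n$.** Here $t\ge2$, so $V/\rho^2>t-1>n/4$ and $\mathcal E\ge\sigma^2/16$. Taking the geometric mean with (9) gives $\mathcal E\ge\sigma R/(Cnk)$.

**Case $2t\le n$.** Let $\theta$ be uniform on $\mathbb B(R/2)$. Give the first $t$ clients the input $\theta+Z_0$, with $Z_0$ uniform on $\mathbb B(\rho)$. Lemmas 3 and 4 give
$$H(S_t\mid s,\theta)\ge d\log\big(t\rho/\sqrt{2tV}\big)-2d .$$
Apply Lemma 5 with $c=\theta$, $h=n$ and $b=M=1$. Since $V\le t\rho^2$,
$$H(S_n\mid s,\theta)\ge d\log\big(n\rho/\sqrt{tV}\big)-Cd .$$
The resulting dataset has $\sigma_{\rm md}\le\sigma$ and $\|\bar x-\theta\|\le\rho$. Also $\mathcal E\le\rho^2$. So Lemma 4 gives $I(\theta;\,s,S_n)\ge d\log(R/(2\rho))-2d$.

These two quantities add up to $H(S_n\mid s)\le d\log(nk)$. Hence
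$$R^2/(Ck^2)\le tV\le V+V^2/\rho^2 ,$$
which implies $V\ge\min(R^2/k^2,\sigma R/k)/C$.

In both cases, combining with (9) proves the bound. ∎

### C.3 Upper bound

If $nk<21$, output zero. Otherwise put $\Delta=42R/k\le2nR$, and use correlated quantization with step $\delta=\Delta/\sqrt d$ in each coordinate. Let $Z\in\mathbb Z^d$ be the sum of the messages. Lemma 1 and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$ give
$$\mathbb E\|\delta Z/n-\bar x\|^2\le\frac{\min(\Delta\sigma_{\rm md},\Delta^2)}n+\frac{\Delta^2}{n^2}\le C\,\Phi(\sigma_{\rm md}).$$

Since $v_d\le(2\pi e/d)^{d/2}$, the ball $\mathbb B(4nR/\delta)$ contains at most $v_d(5nR/\delta)^d\le(nk/2)^d\le N/2$ integer points. Choose a prime $p\in(N/2,N]$. No nonzero point $z$ among them vanishes modulo $p$, since the ball would then contain the $p+1$ integer points $jz/p$.

By a union bound, some linear form modulo $p$ is nonzero on all these nonzero points. It is therefore injective on the integer points of $\mathbb B(2nR/\delta)$.

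Each client applies this form to its message. The server finds the matching point in $\mathbb B(2nR/\delta)$ and multiplies it by $\delta/n$, outputting zero if there is none. If it fails to recover $Z$, then $\|\delta Z/n-\bar x\|>R$, while its own error is at most $3R$. So the mean squared error grows by a factor of at most nine. ∎

## D Proof of Theorem 4

### D.1 A fixed number of clients produce few sums

Fix a rational $0<\varepsilon\le\min(\sigma_0,1)/4$. Let $\mathcal A_0\subset\mathcal A$ be finite and nonempty, let $t_0,m\ge1$, and put $t=t_0+2dm$. Call client $t_0+(r-1)d+l$ the $r$-th member of *team* $l$, for $l\in[d]$.

Let $\mathcal I_m\subset\mathcal A^t$ consist of the following inputs.

- The first $t_0$ clients hold arbitrary points of $\mathcal A_0$.
- For some $j\in\mathbb Z^d$ with $\|j-m\mathbf 1\|\le m$, the first $j_l$ members of team $l$ hold $o+\varepsilon e_l$, and its other members hold $o$.

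**Lemma 6.** *For all $t_0$, $\mathcal A_0$ and $\gamma>0$,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\ \Pr\big(|S_t(\mathcal I_m)|>(1+\gamma)\,v_d(\varepsilon m/\delta)^d\big)=0 .$$

*Proof.* Suppose the probability is at least $\beta>0$ for arbitrarily large $m$ and, for each such $m$, infinitely many $n$. We use Appendix C.1 with
$$\sigma=\sigma_0,\qquad V=V(\sigma_0)+1,\qquad c=o+\frac\varepsilon{2d}\mathbf 1,\qquad\rho=\frac{\varepsilon m+t_0\sqrt d}t .$$
As $m\to\infty$, $\rho$ tends to $\varepsilon/(2d)$. The teams contribute $\varepsilon(j-m\mathbf 1)$ to $\sum_i(x_i-c)$, and each team input lies within $3\varepsilon/2$ of $c$. So for large $m$, the conditions on $\rho$ hold and every input in $\mathcal I_m$ is admissible.

Condition the seed on the event in the lemma. For each such seed, choose one input of $\mathcal I_m$ for each value of $S_t$, and let $X^t$ be uniform on the chosen inputs. Then
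$$H(S_t\mid s)\ge\log\big((1+\gamma)v_d(\varepsilon m/\delta)^d\big).$$
Since $|\mathcal I_m|\le|\mathcal A_0|^{t_0}(2m+1)^d$, the pair $(s,X^t)$ is $M$-tilted, with $M$ independent of $m$ and $n$.

Apply Lemma 5 with $b=\lfloor m^{1/4}\rfloor$ and $h=\lfloor n^{2/3}\rfloor$. Its loss term is a number $\eta_m$ that does not depend on $n$ and tends to zero as $m\to\infty$.

Give the remaining $n-h$ clients a common independent input $\theta$, uniform on the cube. By (6), the mean deviation is at most $\sigma_0$ for large $n$. The vector $n\hat x-hc$ thus estimates $(n-h)\theta$, up to a displacement of at most $h\rho$ and a mean squared error of at most $MVn=o(h^2)$. By Lemma 4,
$$I(\theta;\,s,S_n)\ge\log\frac{n^d}{v_d(h\rho)^d}-o(1).$$
As in (8),
$$\log N\ge H(S_h\mid s)+I(\theta;\,s,S_n)\ge\log\Big((1+\gamma)\Big(\frac n\delta\cdot\frac{\varepsilon m}{t\rho}\Big)^d\Big)-\eta_m-o(1).$$
Let $n\to\infty$ and then $m\to\infty$. Since $\varepsilon m/(t\rho)\to1$, this contradicts $N\le(1+o(1))(n/\delta)^d$. ∎

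### D.2 An additive limit

Put $V_\mu=\inf\{V(\sigma):\sigma>\operatorname{md}(\mu)\}$. Fix a law $\mu_*$ that gives positive mass to every point of $\mathcal A$.

Consider the laws $\mu=(1-\alpha)\mu'+\alpha\mu_*$, where $\alpha\in(0,1)$ is rational and $\mu'$ is finitely supported on $\mathcal A$ with rational weights. Let $\mathcal M$ be the set of those with $V_\mu<\infty$. It is countable. It is nonempty, since we may take $\mu'$ to be a point mass and $\alpha$ small.

**Lemma 7.** *There are random families $\mathbf f_i=(f_i^\mu)_{\mu\in\mathcal M}$, for $i\ge1$, of maps $f_i^\mu:\mathcal A\to\mathbb R^d$ with $f_i^\mu(o)=0$. They are i.i.d. given a random variable $\Theta$, and satisfy:*

1. *$\mathbb E[f_1^\mu(a)\mid\Theta]=a-o$.*
2. *$\mathbb E\operatorname{Var}_{X\sim\mu}(f_1^\mu(X)-X)\le V_\mu$.*
3. *For finite $\mathcal I\subset\mathcal A^t$, put $\Sigma(\mathcal I)=\{\sum_{i\le t}\mathbf f_i(x_i):x\in\mathcal I\}$. For every $\lambda$,*
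$$\Pr(|\Sigma(\mathcal I)|>\lambda)\le\limsup_n\Pr(|S_t(\mathcal I)|>\lambda).$$

*Proof.* Fix $\mu\in\mathcal M$ and $T\ge4$. Define a law $\nu$ on $\mathcal A^T$ as follows. With probability $1-T^{-1/2}$, draw $T$ independent samples from $\mu$. Otherwise, repeat one sample $T$ times. Every point has positive mass under $\nu$.

Give independent samples $X^{(1)},\dots,X^{(q)}$ from $\nu$ to $q=\lfloor n/T\rfloor$ consecutive blocks, and give $o$ to the remaining clients. For each $\sigma>\operatorname{md}(\mu)$, Hoeffding's inequality shows that $\sigma_{\rm md}>\sigma$ has exponentially small probability. The decoder is bounded, so $D=n(\hat x-\bar x)$ satisfies
$$\mathbb E\|D\|^2\le(V_\mu+o(1))\,n .$$

**Additivity.** Define
$$F_0=\mathbb E[D\mid s],\qquad F_r(x)=\mathbb E[D\mid s,X^{(r)}=x],$$
$$F(x,y)=\mathbb E[D\mid s,X^{(1)}=x,X^{(2)}=y],$$
and put $F_{12}(x,y)=F(x,y)-F_1(x)-F_2(y)+F_0$.

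Given $s$, the terms in the Hoeffding (1948) decomposition of $D$ over the blocks are orthogonal. By symmetry,
$$q\,\mathbb E\operatorname{Var}_\nu F_1\le\mathbb E\|D\|^2,\qquad\binom q2\,\mathbb E\|F_{12}(X^{(1)},X^{(2)})\|^2\le\mathbb E\|D\|^2.\tag{10}$$
In particular, $F_{12}(x,y)\to0$ in $L^2$ for each fixed $(x,y)$.

A *mixed difference* is the alternating sum of the four values obtained by changing two arguments of a function. If one changed argument lies in each block, the mixed difference of $F$ equals that of $F_{12}$, so it tends to zero in $L^2$.

The law of the random function $F$ is invariant under all permutations of its $2T$ arguments. Hence every mixed difference of $F$ tends to zero. Fixing $y$ in the definition of $F_{12}$ shows the same for $F_1$.

Put $\mathbf o=(o,\dots,o)$ and
$$u_i(a)=F_1(o,\dots,a,\dots,o)-F_1(\mathbf o),\qquad f_i^\mu(a)=u_i(a)+a-o,$$
with $a$ in position $i$. For each fixed $x$, telescoping gives
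$$F_1(x)-F_1(\mathbf o)-\sum_iu_i(x_i)\to0\quad\text{in }L^2,\tag{11}$$
because the left side is a sum of $\binom T2$ mixed differences.

The quantity $F_1(x)+\sum_ix_i$ depends on $x$ only through $S_T(x)$. So (11) implies, for fixed $x,y\in\mathcal A^T$,
$$1_{S_T(x)=S_T(y)}\sum_i\big(f_i^\mu(x_i)-f_i^\mu(y_i)\big)\to0\quad\text{in }L^2.\tag{12}$$

**The limit $n\to\infty$.** Make this construction for all $\mu\in\mathcal M$ with the same seed. Permuting $Q_1,\dots,Q_T$ permutes $\mathbf f_1,\dots,\mathbf f_T$, so these families are exchangeable.

We use the identity $\operatorname{Var}_\nu F_1=\frac12\sum_{x,y}\nu(x)\nu(y)\|F_1(x)-F_1(y)\|^2$. Together with (10), it bounds each $f_i^\mu(a)$ in $L^2$. There are countably many such variables, so they converge jointly in law along a subsequence.

By (10), (11) and Fatou's lemma, the limit satisfies $\mathbb E\operatorname{Var}_\nu\big(\sum_iu_i(X_i)\big)\le TV_\mu$. The variance under a mixture is at least the mixture of the variances. Therefore
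$$\mathbb E\operatorname{Var}_\mu u_1\le\frac{V_\mu}{1-T^{-1/2}},\qquad\mathbb E\operatorname{Var}_\mu\Big(\frac1T\sum_{i\le T}u_i\Big)\le\frac{V_\mu}{\sqrt T}.\tag{13}$$

The limit also satisfies property 3 for $t\le T$. To see this, pad the inputs with $o$, and fix $\eta>0$ and finitely many laws in $\mathcal M$. Consider the event that more than $\lambda$ of the sums are pairwise more than $\eta$ apart in the coordinates of those laws. This event is open. By (12), it implies $|S_t(\mathcal I)|>\lambda$, except with probability $o(1)$. Apply the portmanteau theorem, then let $\eta\to0$ and exhaust $\mathcal M$.

**The limit $T\to\infty$.** Any map $u$ with $u(o)=0$ satisfies $\operatorname{Var}_\mu u\ge\mu(a)\mu(o)\|u(a)\|^2$. So (13) gives tightness, and a subsequence converges in law to an infinite exchangeable sequence. Property 2 follows by Fatou's lemma. Property 3 persists because $\{|\Sigma(\mathcal I)|>\lambda\}$ is open.

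Before this limit, exchangeability and the variance bound for sampling without replacement give, for $t\le T$,
$$\mathbb E\Big\|\frac1t\sum_{i\le t}u_i(a)\Big\|^2\le\mathbb E\Big\|\frac1T\sum_{i\le T}u_i(a)\Big\|^2+\frac{\mathbb E\|u_1(a)\|^2}t .$$
By (13), the left side is $O(1/t)$ for the limiting sequence. De Finetti's theorem provides $\Theta$. The conditional law of large numbers then gives $\mathbb E[u_1(a)\mid\Theta]=0$, which is property 1. ∎

By Lemma 6, property 3 and Fatou's lemma, the following holds almost surely, simultaneously for all $t_0$ and $\mathcal A_0$:
$$\liminf_{m\to\infty}\ |\Sigma(\mathcal I_m)|/m^d\le v_d(\varepsilon/\delta)^d.\tag{14}$$

### D.3 The limit takes values in one lattice

Fix a value of $\Theta$ for which property 1 holds and (14) has conditional probability one. We work conditionally on this value.

Fix $\mu,\mu'\in\mathcal M$. Let $\Gamma\subset\mathbb R^{2d}$ be the additive group generated by the supports of the vectors $(f_1^\mu(a),f_1^{\mu'}(a))$, for $a\in\mathcal A$. By property 1, the linear span of $\Gamma$ contains the diagonal $\{(v,v):v\in\mathbb R^d\}$.

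**Lemma 8.** *Let $\Pi:\mathbb R^{2d}\to\mathbb R^d$ be linear, with $\Pi(v,v)=v$ for all $v$. If $z_1,\dots,z_d\in\Pi(\Gamma)$ are linearly independent, then $|\det(z_1,\dots,z_d)|\ge\delta^d$.*

*Proof.* The maps $\phi_i=\Pi(f_i^\mu,f_i^{\mu'})$ are i.i.d., with $\phi_i(o)=0$ and $\mathbb E\phi_i(a)=a-o$. Let $P$ be the parallelepiped spanned by $z_1,\dots,z_d$. Fix $\eta,B>0$, and put $P_\eta=P+\mathbb B(\eta)$.

**Covering a fixed ball.** Choose a finite set $E\subset\Pi(\Gamma)$ with $E+P\supset\mathbb B(dB)$. Its elements are integer combinations of finitely many points, each in the support of some $\phi_1(a)$. Adding a common vector $z_0$ makes all the coefficients nonnegative. Let $\mathcal A_0$ consist of $o$ and the inputs $a$ involved.

Almost surely, every neighborhood of each of these support points contains the corresponding $\phi_i(a)$ for infinitely many $i$. So for some $t_0$, the set
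$$\Sigma_0=\Big\{\sum_{i\le t_0}\phi_i(x_i):x_i\in\mathcal A_0\Big\}$$
comes within $\eta$ of every point of $z_0+E$. Hence
$$\Sigma_0+P_\eta\supset z_0+\mathbb B(dB).\tag{15}$$

**Covering most of a large ball.** Let $b_{l,r}=\phi_i(o+\varepsilon e_l)$, where $i$ is the $r$-th member of team $l$. Define the continuous map
$$W(y)=\sum_{l=1}^d\int_0^{y_l}b_{l,\lceil u\rceil}\,du .$$
The strong law of large numbers holds simultaneously for all $t_0$. It gives $\|W(y)-\varepsilon y\|=o(m)$, uniformly on $[0,2m]^d$.

Let $K=m\mathbf 1+\mathbb B(m-\sqrt d)$. For every $w$ in a ball of radius $(1-o(1))\varepsilon m$ about $\varepsilon m\mathbf 1$, the map $y\mapsto y+(w-W(y))/\varepsilon$ sends $K$ into itself. By Brouwer's fixed point theorem, $W(K)$ contains that ball.

The set $K$ is covered by cells $j+[0,1]^d\subset[0,2m]^d$ with $j\in\mathbb Z^d$ and $\|j-m\mathbf 1\|\le m$. The image of such a cell is a parallelepiped with vertex $W(j)$ and edges $b_{l,j_l+1}$.

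By Hadamard's inequality, the images having an edge longer than $B$ have total volume at most
$$\prod_l\sum_{r\le2m}\|b_{l,r}\|-\prod_l\sum_{r\le2m}\|b_{l,r}\|\,1_{\|b_{l,r}\|\le B}=(\gamma_B+o(1))\,m^d .$$
Here $\gamma_B$ is nonrandom and tends to zero as $B\to\infty$, since the edges have finite means. Every other image lies in $W(j)+\mathbb B(dB)$.

Let $\Sigma_1=\Sigma_0+\{W(j):j\in\mathbb Z^d,\ \|j-m\mathbf 1\|\le m\}$. By (15),
$$|\Sigma_1|\operatorname{vol}(P_\eta)\ge\operatorname{vol}(\Sigma_1+P_\eta)\ge(v_d\varepsilon^d-\gamma_B-o(1))\,m^d .$$
The set $\Sigma_1$ is a linear image of $\Sigma(\mathcal I_m)$. So (14) gives
$$v_d(\varepsilon/\delta)^d\operatorname{vol}(P_\eta)\ge v_d\varepsilon^d-\gamma_B .$$
Letting $B\to\infty$ and $\eta\to0$ yields $\operatorname{vol}(P)\ge\delta^d$. ∎

**The maps agree.** Suppose some $w=(w_1,w_2)\in\Gamma$ has $w_1\ne w_2$. Choose a linear functional $\ell$ that vanishes on the diagonal and has $\ell(w)=1$. Put $\Pi_0(v_1,v_2)=v_1-\ell(v_1,v_2)\,w_1$, so that $\Pi_0w=0$.

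The span of $\Gamma$ contains the diagonal, so there are $g_1,\dots,g_d\in\Gamma$ whose images under $\Pi_0$ form a basis. The map $\Pi=\Pi_0+\eta\,\ell(\cdot)\,\Pi_0g_1$ satisfies $\Pi(v,v)=v$, and
$$\det(\Pi w,\Pi g_2,\dots,\Pi g_d)=\eta\det(\Pi_0g_1,\dots,\Pi_0g_d).$$
For small $\eta>0$, this contradicts Lemma 8. Hence $\Gamma$ lies in the diagonal. Since $\mathcal M$ is countable, all the maps $f_1^\mu$ almost surely equal a single map $f$.

**Conclusion.** Let $\Lambda_\Theta$ be the group generated by the conditional supports of the vectors $f(a)$. It spans $\mathbb R^d$. By Lemma 8, every nonzero determinant of $d$ of its vectors has absolute value at least $\delta^d$.

Fix a basis of $\mathbb R^d$ inside $\Lambda_\Theta$. By Cramer's rule, the nonzero coordinates of elements of $\Lambda_\Theta$ in this basis are bounded away from zero. So $\Lambda_\Theta$ is a lattice, and its covolume is at least $\delta^d$. Together with property 1, this shows that $f$ is a $\delta$-lattice rounding.

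Finally, remove the conditioning on $\Theta$. Let $\mu$ be finitely supported with $\operatorname{md}(\mu)<\sigma$, and assume $V(\sigma)<\infty$. For every $\alpha\in(0,1)$, there is $\tilde\mu\in\mathcal M$ with $\operatorname{md}(\tilde\mu)<\sigma$ and $\tilde\mu\ge(1-\alpha)\mu$. By property 2,
$$(1-\alpha)\,\mathbb E\operatorname{Var}_\mu(f(X)-X)\le\mathbb E\operatorname{Var}_{\tilde\mu}(f(X)-X)\le V(\sigma).$$
Letting $\alpha\to0$ completes the proof. ∎
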